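\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb}

\def\eop{\hfill$\fbox{}$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{On Preemptive Scheduling of Unrelated Machines with Release Times:
$1+1/e$ Is the Best Ratio of Subexponential Distribution Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preemptive makespan minimization for $n$ jobs with release times on $m$
unrelated machines. Without release times, the problem is solved in two stages. A
linear program (LP) distributes the jobs among the machines without referring to
time, and the distribution is then turned into a schedule. With release times, the
known exact LP needs separate variables for every time interval. Vakhania (2022)
conjectured that no LP producing a mere distribution can be exact. We determine how
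much short programs of this kind lose. If there are $K$ distinct release times, an LP
with $n+mK$ load constraints, followed by a new scheduling stage based on stable
matchings, has ratio $1+(1-1/K)^K<1+1/e$. The scheduling stage is strongly polynomial
and works for every feasible solution of the LP. Conversely, for every fixed $K\ge2$,
no relaxation in the distribution variables with $2^{o(m)}$ constraints bounds the
optimum within a smaller constant factor. This holds for all constraints that are
sums of terms, each an arbitrary function of the data and the distribution of a single
job. If the relaxation includes the machine load constraints, then, for some instance,
every schedule respecting any of its optimal distributions loses essentially the same
factor. Thus the conjecture holds for all such programs. It fails for long programs
in an approximate sense: for every fixed $\varepsilon>0$, $2^{O(m+n)}$ linear
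constraints give ratio $1+\varepsilon$.
\end{abstract}

\section{Introduction}

In problem $R|r_j;pmtn|C_{\max}$, $n$ jobs are to be processed by $m$ {\em unrelated}
parallel machines. Job $j$ has a {\em release time} $r_j\ge0$. It would take
$p_{ij}>0$ time units if machine $i$ processed it alone, and $p_{ij}=\infty$ means
that the machine cannot process it. Preemption and migration are free. In a
{\em feasible schedule} no job runs before its release time, no machine runs two jobs
at once, and no job runs on two machines at once. Moreover, every job is completed:
$\sum_i t_{ij}/p_{ij}=1$, where $t_{ij}$ is the time that job $j$ spends on machine
$i$. We look for a feasible schedule with the least {\em makespan}, the time at which
the last job completes. We denote the optimal makespan by $C^*$.

If all jobs are released together, Lawler and Labetoulle \cite{ll78} solve the problem
in two stages. A linear program first finds a {\em distribution}, that is, the
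fractions $x_{ij}=t_{ij}/p_{ij}$. A combinatorial procedure then places the job parts
in time. The same paper handles due dates, and hence, by reversing time, release
times. For this it uses a copy of every variable for each interval between consecutive
release times. So $R|r_j;pmtn|C_{\max}$ is polynomially solvable, but its linear
program has up to $mn^2$ variables and decides when the work is done as well as where.

Vakhania \cite{v22} asked whether these two decisions can still be separated. He
considered several increasingly strong programs in the variables $x_{ij}$. For each of
them he gave examples to show that an optimal distribution need not lead to an optimal
schedule. He conjectured, without a formal proof, that no linear program avoids this
defect. In view of the interval formulation, the conjecture must be read as a statement
about programs whose variables describe only the distribution. Two questions then
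arise. How much do the known programs lose? Can a cleverer program lose less? A ratio
of 2 is easy to obtain by waiting until all jobs are released. We know of no earlier
improvement of this bound for these programs, and of no lower bound that applies beyond
a particular program.

We answer both questions. Let $K$ be the number of distinct release times, and let
\[
\gamma_K=1+\Bigl(1-\frac1K\Bigr)^K .
\]
We have $\gamma_1=1$ and $\gamma_2=5/4$, and $\gamma_K$ increases to
$1+1/e\approx1.368$.

The strongest program of \cite{v22} is stated there with Boolean variables, but it is
equivalent to an ordinary linear program, which we call LP4. We show that every
solution of LP4 with value $C$ can be scheduled, without changing its distribution,
with makespan at most $\gamma_KC$ (Theorem~\ref{upper}). The procedure is combinatorial
and strongly polynomial. It rests on a structural fact (Theorem~\ref{relaxed}). One may
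schedule every job on its own and ignore all collisions on the machines, provided that
no machine ever has more work ahead of it than there is time left. The collisions can
then be removed at no cost.

We also show that no program of subexponential length does better
(Theorem~\ref{lower}). The class of programs, defined in Section 2, is wide. A
constraint may be any sum over the jobs in which the term of job $j$ is an arbitrary
function of its processing times, its distribution and the makespan variable. For fixed
$K$ and $\varepsilon$, a relaxation needs $2^{\Omega(m)}$ such constraints to bound
$C^*$ within a factor smaller than $\gamma_K-\varepsilon$. If a shorter relaxation
includes the machine load constraints, then on some instance {\em all} its optimal
distributions lose this factor, however they are scheduled. This proves Vakhania's
conjecture for these programs, with the best possible constant. A restriction on the
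length is necessary, because $2^{O(m+n)}$ linear constraints give any fixed ratio
greater than 1 (Theorem~\ref{long}).

We close the introduction with the related work and the origins of our tools. Programs
in the variables $x_{ij}$ underlie the approximation algorithms for $R||C_{\max}$ of
Potts \cite{potts}, Lenstra, Shmoys and Tardos \cite{lst}, and Shchepin and Vakhania
\cite{sv}. Correa, Skutella and Verschae \cite{csv} showed that the worst-case ratio of
the non-preemptive optimum to the value of the Lawler--Labetoulle program is 4. Lenstra
and Vakhania \cite{lv} proved that the preemptive problem becomes NP-hard if every job
part must be processed without interruption. Scheduling a given distribution is a
preemptive open shop problem. It was solved by Gonzalez and Sahni \cite{gs} without
release times, and by Cho and Sahni \cite{cs}, using linear programming, with release
times.

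Our use of stable matchings is the method of Galvin \cite{galvin} for list edge
colouring; Borodin, Kostochka and Woodall \cite{bkw} applied it to lists of unequal
sizes. Stable matchings have also been used in switch scheduling \cite{cgmp} and in
coflow scheduling \cite{coflow}. Geometric job sizes like those of Section 3.1 appear
in lower bounds for on-line preemptive scheduling \cite{cvw}. The counting argument of
Section 3.2 is a fooling set argument, related to the hiding sets of Kaibel and Weltge
\cite{kw}.

\section{Programs over distributions}

A {\em distribution} is a nonnegative matrix $x=(x_{ij})$ with $\sum_i x_{ij}=1$ for
every $j$. We write $t_{ij}=x_{ij}p_{ij}$, and require $x_{ij}=t_{ij}=0$ if
$p_{ij}=\infty$. A schedule {\em respects} $x$ if job $j$ spends exactly $t_{ij}$ time
units on machine $i$, for all $i$ and $j$. Let $C(x)$ be the least makespan of a
feasible schedule respecting $x$, so that $C^*=\min_xC(x)$. The distinct release times
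are $\rho_1<\dots<\rho_K$.

We repeatedly use the following known result.

\begin{Lemma}[Gonzalez and Sahni \cite{gs}]\label{shop}
Let $Y$ be a nonnegative matrix whose row and column sums are at most $\lambda$. Within
any time interval of length $\lambda$, every job $j$ can be processed for $Y_{ij}$ time
units on every machine $i$, so that no machine and no job is used twice at the same
time. Such a schedule can be found in strongly polynomial time.
\end{Lemma}

The programs below minimize $C$ over all distributions $x$. The program LP3 of
\cite{v22} has the constraints
\begin{align}
\sum_{j=1}^n t_{ij}&\le C, && i=1,\dots,m, \label{load}\\
r_j+\sum_{i=1}^m t_{ij}&\le C, && j=1,\dots,n. \label{job}
\end{align}
By Lemma~\ref{shop}, a solution of LP3 can be scheduled in $[\rho_K,\rho_K+C]$, hence
with makespan at most $2C$. For LP3 this factor cannot be improved. Indeed, if $n$ unit
jobs are released at time $n-1$ on a single machine, then LP3 has value $n$, whereas
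$C^*=2n-1$.

Our program LP4 consists of (\ref{job}) and the following strengthening of
(\ref{load}):
\begin{equation}\label{suffix}
\rho_l+\sum_{j:\,r_j\ge\rho_l}t_{ij}\le C,\qquad i=1,\dots,m,\quad l=1,\dots,K .
\end{equation}
Every feasible schedule satisfies these constraints, so the value of LP4 is at most
$C^*$.

The mixed integer program of \cite[Section 6]{v22} has, instead of (\ref{suffix}), the
constraints
\[
z_{ij}r_j+\sum_{j':\,r_{j'}\ge r_j}t_{ij'}\le C,
\]
where $z_{ij}=1$ if $x_{ij}>0$ and $z_{ij}=0$ otherwise. It has the same solutions as
LP4. Clearly (\ref{suffix}) implies these constraints. For the converse, fix $i$ and
$l$. Among the jobs with $r_j\ge\rho_l$ and $x_{ij}>0$, take one with the least release
time; its constraint implies (\ref{suffix}). If there is no such job, then
(\ref{suffix}) follows from (\ref{job}).

We now define the class of programs with which LP4 will be compared. Fix $m$, $n$ and
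the release times. Write $p_j=(p_{1j},\dots,p_{mj})$ and $x_j=(x_{1j},\dots,x_{mj})$.
A {\em distribution program} is a finite list of constraints, each of the form
\begin{equation}\label{sep}
\sum_{j=1}^n f_j(p_j,x_j,C)\le 0 .
\end{equation}
The $f_j$ are arbitrary real-valued functions. They may differ from constraint to
constraint, and may depend in any way on $m$, $n$ and all the release times. A
{\em solution} is a pair $(x,C)$ that satisfies the list, where $x$ is a distribution.
It is {\em optimal} if its $C$ is the least possible. We require the program to be a
relaxation: for all processing times, every pair $(x,C)$ with $C\ge C(x)$ must be a
solution. The {\em length} of the program is the number of its constraints.

All the programs of \cite{v22} are distribution programs. So is every linear relaxation
in $x$ and $C$ in which the coefficients of $x_{ij}$ depend on the processing times only
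through $p_j$, and the other coefficients do not depend on them. Indicators such as
$z_{ij}$, thresholds and nonlinear terms are allowed too. Some restriction of this kind
is unavoidable. If the coefficients could depend on the whole instance, one could solve
the instance first and write the answer into the program.

\section{Lower bounds}

Throughout this section $K\ge2$ and $\theta=1-1/K$. We first describe an instance on
which LP4 loses the factor $\gamma_K$. We then hide this instance from an arbitrary
short program.

\subsection{The core jobs}

Let $k$ be a positive multiple of $2K$. For $l=1,\dots,K$ put
\[
d_l=\theta^{\,l-1},\qquad \rho_l=1-d_l .
\]
The {\em core jobs} form $K$ classes. A job of class $l$ is released at time $\rho_l$
and takes $d_l$ time units on every machine that can process it. Class $l<K$ has $k/K$
jobs, and class $K$ has $k$ jobs. So the number of core jobs is
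\[
\nu=(1+\theta)k<2k .
\]
Put $\rho_{K+1}=1$. We call $[\rho_l,\rho_{l+1})$ {\em stage} $l$ and denote its length
by $\lambda_l$. Then $\lambda_l=d_l/K$ for $l<K$, and $\lambda_K=d_K$. Hence
\begin{equation}\label{stages}
d_l\le K\lambda_l,\qquad \lambda_l+\dots+\lambda_K=d_l .
\end{equation}
The total length of class $l$ is $k\lambda_l$, and that of all core jobs is $k$.

\begin{Lemma}\label{core}
Suppose that, in a feasible schedule, some $k$ machines together spend at least
$k-\Delta$ time units on the core jobs. Then the makespan is at least
$\gamma_K-\Delta/k$.
\end{Lemma}
Proof. Before time $\rho_K$, a job of class $l$ runs for at most
$\rho_K-\rho_l=d_l-d_K$ time units. So all core jobs together run for at most
$k-\nu d_K$ time units before $\rho_K$. The $k$ machines therefore work for at least
$\nu d_K-\Delta$ time units after $\rho_K$. The makespan exceeds $\rho_K$, and so it is
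at least
\[
\rho_K+(1+\theta)d_K-\Delta/k=1+\theta^K-\Delta/k .
\]
This is the claimed bound.\eop

Take $k$ identical machines and divide every core job equally among them. Class $l$
puts the load $\lambda_l$ on each machine. By (\ref{stages}), this is a solution of LP4
with $C=1$. By Lemma~\ref{core}, $C^*\ge\gamma_K$.

\subsection{Arbitrary short programs}

One additional constraint would cut off the above solution. But the core jobs can be
placed on exponentially many different sets of machines. We show that two nearly
disjoint sets cannot be served by the same constraint.

\begin{Theorem}\label{lower}
Let $K\ge2$, $0<\varepsilon<1$, $L=\lceil5/\varepsilon\rceil$ and $m\ge4K^2L^2$. There
are $n\le m$ release times, taking $K$ distinct values, such that every distribution
program for these data of length less than
\[
\exp\Bigl(\frac{m}{12K^2L^4}\Bigr)
\]
has the following properties.
\begin{enumerate}
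\item[(a)] For some processing times, the program has a solution $(x,C)$ with
$C^*\ge(\gamma_K-\varepsilon)\,C$.
\item[(b)] Suppose that the solutions of the program always satisfy the load
constraints {\rm(\ref{load})}. Then, for some processing times, every optimal solution
$(x,C)$ has $C(x)\ge(\gamma_K-\varepsilon)\,C^*$.
\end{enumerate}
In both instances, all finite processing times of any one job are equal.
\end{Theorem}
Proof. Put $q=KL^2$. Let $k$ be the largest multiple of $2K$ with $(q+L)k\le m$. Since
$m\ge4Kq\ge2K(q+L)$, we have
\[
k\ge\frac{m}{2(q+L)}\ge\frac m{4q}.
\]
We form $k$ disjoint {\em groups} of $q$ machines each, and set aside $Lk$ further
{\em reserve} machines. Any remaining machines can process no job. The jobs are the
$\nu$ core jobs and $Lk$ {\em reserve} jobs, so $n\le(L+2)k\le m$. Every reserve job is
released at time 0, has length 1, and can be processed only by its own reserve machine.

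A {\em selection} is a set $S$ that contains one machine from each group. It defines two
instances. In $I_a(S)$ the core jobs can be processed only by the machines of $S$. In
$I_b(S)$ they can also be processed by the reserve machines. In both instances, let
$x(S)$ be the distribution that divides every core job equally among the $k$ machines
of $S$. Put
\[
C^\circ=1+2/L^2 .
\]
In Steps 1--3 we fix $v\in\{a,b\}$ and find a selection $S$ such that $(x(S),C^\circ)$
is a solution of the program for $I_v(S)$.

\smallskip
{\em Step 1: many nearly disjoint selections.} Put $\eta=2/q$. The number of machines
that a uniformly random selection shares with a fixed one is binomial with mean $k/q$.
By the Chernoff bound, it exceeds $\eta k$ with probability at most $\exp(-k/(3q))$.
Choose selections one at a time, each time discarding all those that share more than
$\eta k$ machines with the chosen one. This gives a family $\mathcal S$ with
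\[
|\mathcal S|\ge\exp\Bigl(\frac k{3q}\Bigr)\ge\exp\Bigl(\frac m{12K^2L^4}\Bigr),
\]
in which any two selections share at most $\eta k$ machines.

\smallskip
{\em Step 2: a mixture of two selections has a short schedule.} Every class has an even
number of jobs. Fix a partition of the core jobs into two halves $J'$ and $J''$ that
divides every class equally. For distinct $S,S'\in\mathcal S$, we define the
{\em mixture} $(S,S')$, which is an instance together with a distribution. The jobs of
$J'$ take their columns $p_j$ and $x_j$ from $I_v(S)$ and $x(S)$. The jobs of $J''$ take
them from $I_v(S')$ and $x(S')$. The reserve jobs are unchanged.

We claim that the distribution of the mixture can be scheduled by time $C^\circ$. The
reserve jobs run in $[0,1]$, and nothing else is assigned to their machines. Call the
machines of $S\cap S'$ {\em common}, and the other machines of $S\cup S'$
{\em private}. A private machine serves only $\nu/2<k$ jobs. In stage $l$ we give
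\begin{itemize}
\item to every job of class $l$, its whole part $d_l/k$ on each common machine;
\item to every job of the classes $1,\dots,l$, the time $(1-\eta K)\lambda_l/k$ on each
of its private machines.
\end{itemize}
In this stage a common machine works for exactly $\lambda_l$ time units, and a private
machine for at most $\lambda_l$. By (\ref{stages}), a job runs for at most
\[
\eta d_l+(1-\eta K)\lambda_l\le\lambda_l
\]
time units. So Lemma~\ref{shop} schedules the stage.

By (\ref{stages}) again, at time 1 a job of class $l$ still needs $\eta Kd_l/k$ time
units on each of its private machines. These remainders sum to at most $\eta K$ for
every job and every machine. By Lemma~\ref{shop}, they are completed by time
$1+\eta K=C^\circ$. This proves the claim.

\smallskip
{\em Step 3: a constraint excludes at most one selection.} Fix a constraint (\ref{sep})
and set $C=C^\circ$. Let $F(S)$ be its left-hand side for $I_v(S)$ and $x(S)$. Let
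$F(S,S')$ be its left-hand side for the mixture $(S,S')$. The program is a relaxation,
so Step 2 gives $F(S,S')\le0$ and $F(S',S)\le0$. Every term of (\ref{sep}) depends on
one job only, and hence
\[
F(S)+F(S')=F(S,S')+F(S',S)\le0 .
\]
Thus $F(S)>0$ for at most one $S\in\mathcal S$. The program has fewer than
$|\mathcal S|$ constraints. So, for some $S\in\mathcal S$, the pair $(x(S),C^\circ)$ is
a solution for $I_v(S)$.

\smallskip
{\em Step 4: part (a).} Take the selection $S$ found for $v=a$. In $I_a(S)$ the machines
of $S$ do all the work of the core jobs. Lemma~\ref{core} with $\Delta=0$ gives
$C^*\ge\gamma_K$. Since $\gamma_K<3/2$, we obtain
\[
C^*/C^\circ\ge\gamma_K-3/L^2\ge\gamma_K-\varepsilon .
\]

\smallskip
{\em Step 5: part (b).} Take the selection $S$ found for $v=b$. We first show that
$I_b(S)$ has $C^*\le1+2/L$. In stage $l$, give every released core job the time
$\lambda_l/(Lk)$ on each reserve machine. Give every reserve job the time
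$(1-2/L)\lambda_l$. Since $\nu<2k$, no job or machine is used for more than $\lambda_l$
time units, so Lemma~\ref{shop} applies. By (\ref{stages}), the core jobs are completed
by time 1. The reserve jobs are then completed by time $1+2/L$.

Now let $(x,C)$ be any solution with $C\le C^\circ$. By Step 3, this includes every
optimal solution. By (\ref{load}), $x$ gives the core jobs at most $2/L^2$ time units on
each reserve machine. This is at most $2k/L$ in total, and the rest of their work is
assigned to $S$. Lemma~\ref{core} gives $C(x)\ge\gamma_K-2/L$. Therefore
\[
\frac{C(x)}{C^*}\ge\frac{\gamma_K-2/L}{1+2/L}\ge\gamma_K-\frac{2(1+\gamma_K)}L
\ge\gamma_K-\varepsilon ,
\]
which proves (b).\eop

A few additional variables do not help. Suppose that we add to the constraints
(\ref{sep}) linear forms in real variables $y_1,\dots,y_s$, with coefficients that depend
only on $m$, $n$ and the release times. We then call $(x,C)$ a solution if the
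constraints hold for some $y$.

\begin{cor}\label{aux}
Theorem~\ref{lower} also holds for relaxations with $N$ constraints and $s$ such
additional variables, provided that $(s+1)\ln(N+1)<m/(12K^2L^4)$.
\end{cor}
Proof. Let $B$ be the $N\times s$ matrix of the coefficients of $y$. By the Farkas lemma,
$(x,C)$ is a solution if and only if it satisfies every combination of the constraints
with multipliers from the cone $\{\mu\ge0:\mu^{\top}B=0\}$. It suffices to use the
extreme rays of this cone. Each of them has at most $s+1$ nonzero entries and is
determined by its support. So there are at most $(N+1)^{s+1}$ of them. Every resulting
constraint has the form (\ref{sep}), and Theorem~\ref{lower} applies.\eop

\section{A linear program of exponential length}

The exponential order of the bound in Theorem~\ref{lower}, where $n\le m$, cannot be
improved. To show this we use Egerv\'ary's theorem (see \cite[Chapter 17]{schrijver}).
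For a nonnegative matrix $w$, it equates the following two numbers. The first is the
maximum of $\sum_{i,j}w_{ij}Y_{ij}$ over nonnegative matrices $Y$ with row and column
sums at most 1. The second is the minimum of $\sum_i\pi_i+\sum_j\sigma_j$ over
nonnegative vectors $\pi,\sigma$ with $\pi_i+\sigma_j\ge w_{ij}$ for all $i,j$.

\begin{Theorem}\label{long}
For every integer $g\ge1$, every $m$ and all release times $r_1,\dots,r_n$, there is a
distribution program of length at most $1+(e(g+2))^{(g+1)(m+n)}$ all of whose solutions
satisfy $C(x)\le(1+2/g)\,C$. Its constraints are linear in the $t_{ij}$ and $C$.
\end{Theorem}
Proof. Let $R=\rho_K$. If $R=0$, then LP3 suffices by Lemma~\ref{shop}. Let $R>0$. The
first constraint is $C\ge R$. We divide $[0,R)$ into $g$ intervals, numbered
$0,\dots,g-1$, of length $\lambda_l=R/g$ each. Interval $g$ is $[R,C)$ and has length
$\lambda_g=C-R$. Job $j$ is {\em allowed} in the intervals
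$l\ge l(j)=\lfloor gr_j/R\rfloor$.

Consider any choice of nonnegative integer vectors $(\pi^l,\sigma^l)\in\mathbb Z^{m+n}$,
$l=0,\dots,g$, each with coordinate sum at most $(g+1)(m+n)$. For every such choice we
include the constraint
\begin{equation}\label{price}
\sum_{i,j}t_{ij}\min_{l\ge l(j)}(\pi^l_i+\sigma^l_j)\le
\sum_{l=0}^g\lambda_l\Bigl(\sum_i\pi^l_i+\sum_j\sigma^l_j\Bigr).
\end{equation}
For each $l$ there are $\binom{(g+2)(m+n)}{m+n}\le(e(g+2))^{m+n}$ choices, which gives the
stated length. A feasible schedule with makespan at most $C$ runs jobs only in allowed
intervals, and uses every job and machine for at most $\lambda_l$ time units in interval
$l$. Hence it satisfies (\ref{price}), and the program is a relaxation.

Let $(x,C)$ be a solution. Let $Q$ be the polytope of all sums $Y^0+\dots+Y^g$ of
nonnegative matrices with the following two properties. The matrix $Y^l$ uses only jobs
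allowed in interval $l$. Its row and column sums are at most $\lambda_l$ if $l<g$, and at
most $\lambda_g+C/g$ if $l=g$. We claim that $(t_{ij})\in Q$.

Suppose not. The polytope $Q$ is closed under decreasing entries towards zero, so
$(t_{ij})$ is separated from it by a nonzero matrix $w\ge0$. This means that
\begin{equation}\label{cut}
\sum_{i,j}w_{ij}t_{ij}>\sum_{l=0}^g\lambda_lM_l+\frac Cg\,M_g ,
\end{equation}
where $M_l$ is the common value in Egerv\'ary's theorem for $w$ restricted to the jobs
allowed in interval $l$. All jobs are allowed in interval $g$, so $M_l\le M_g$ and
$M_g>0$. Scale $w$ so that $M_g=g(m+n)$.

For each $l$, take optimal vectors in Egerv\'ary's theorem, with $\sigma_j=0$ for the jobs
that are not allowed, and round them up to integers. The coordinate sum becomes at most
$M_l+m+n\le(g+1)(m+n)$. The corresponding constraint (\ref{price}) gives
\[
\sum_{i,j}w_{ij}t_{ij}\le\sum_{l=0}^g\lambda_l(M_l+m+n)
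=\sum_{l=0}^g\lambda_lM_l+\frac Cg\,M_g .
\]
This contradicts (\ref{cut}) and proves the claim.

Using Lemma~\ref{shop}, schedule $Y^0,\dots,Y^g$ so that $Y^l$ starts at time $(l+1)R/g$.
All jobs allowed in interval $l$ are released by then. The makespan is at most
$R/g+C+C/g\le(1+2/g)C$.\eop

\section{The scheduling method}

We now show that LP4 attains the bound of Theorem~\ref{lower}. Like the method of Lawler
and Labetoulle \cite{ll78}, our method repeatedly selects job parts that can run together
and decreases their remaining lengths. There are two differences. The schedule is built
backwards in time, and the selected sets are stable matchings for priorities taken from
an auxiliary schedule.

\subsection{Removing collisions on the machines}

A {\em relaxed schedule} processes every job $j$ in finitely many disjoint time
intervals, none starting before $r_j$, and on one machine in each interval. A machine,
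however, may process any number of jobs at once. Let $W_i(\tau)$ be the total processing
time that the relaxed schedule places on machine $i$ after time $\tau$. The relaxed
schedule {\em fits} into $D$ if it ends by time $D$ and
\begin{equation}\label{fit}
\tau+W_i(\tau)\le D\qquad\text{for all $i$ and all }\tau\in[0,D].
\end{equation}

\begin{Theorem}\label{relaxed}
A distribution $x$ satisfies $C(x)\le D$ if and only if some relaxed schedule respecting
$x$ fits into $D$. Given such a relaxed schedule, a feasible schedule that respects $x$
and has makespan at most $D$ can be constructed in strongly polynomial time.
\end{Theorem}
Proof. A feasible schedule with makespan at most $D$ is itself a relaxed schedule that
fits into $D$. We prove the converse.

Cut the time axis into {\em slices} at all endpoints of the intervals of the relaxed
schedule. A {\em piece} is the processing of one job on one machine during one slice.
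Every job has at most one piece in each slice. We let every job and every machine rank
its own pieces. A job prefers {\em earlier} pieces. A machine prefers {\em later} pieces,
and breaks ties in a fixed arbitrary way.

Let $U$ be a set of pieces. A subset $A\subseteq U$ is a {\em matching} if no two of its
pieces share a job or a machine. It is {\em stable} if, for every $u\in U\setminus A$, the
job or the machine of $u$ has a piece in $A$ that it prefers to $u$.

A stable matching is found by the algorithm of Gale and Shapley \cite{gale}. As long as
some job has no piece on hold and has a piece not yet proposed, it proposes the best such
piece. Each machine holds the best piece proposed to it so far and rejects the others. At
the end, the held pieces form a matching. If a piece was rejected, then its machine holds
a better one. If it was never proposed, then its job has a better piece on hold. So the
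matching is stable.

We start at time $\tau=D$, with all pieces unfinished. At each iteration we find a stable
matching $A$ of the unfinished pieces. Let $\delta$ be the least remaining length of a
piece in $A$. We process all pieces of $A$ in $[\tau-\delta,\tau)$ and decrease $\tau$ by
$\delta$. Every iteration finishes a piece, so the procedure is strongly polynomial. The
resulting schedule respects $x$, and uses no job or machine twice at the same time. It
remains to check the release times.

Let $u$ be a piece of job $j$ on machine $i$, and let its slice start at time $\alpha$. The
piece $u$ and all pieces that machine $i$ prefers to it lie after $\alpha$ in the relaxed
schedule. By (\ref{fit}), their total length is at most $D-\alpha$. The pieces that job $j$
prefers to $u$ are disjoint and lie in $[r_j,\alpha)$. Their total length is at most
$\alpha-r_j$.

By stability, every iteration that begins with $u$ unfinished processes a piece from one of
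these two sets. The total length of these iterations is therefore at most
\[
(D-\alpha)+(\alpha-r_j)=D-r_j .
\]
Hence $u$ is processed entirely within $[r_j,D]$.\eop

\subsection{Scheduling a solution of LP4}

We build a relaxed schedule by spreading every part of job $j$ evenly over the interval
$[r_j,C]$.

\begin{Theorem}\label{upper}
Let $(x,C)$ be any solution of LP4 for an instance with $K$ distinct release times. A
feasible schedule that respects $x$ and has makespan at most
\[
D=C+\Bigl(1-\frac1K\Bigr)^K(C-\rho_1)\le\gamma_KC
\]
can be constructed from $(x,C)$ in strongly polynomial time.
\end{Theorem}
Proof. By (\ref{job}), $C>\rho_K$. Put $\rho_{K+1}=C$, and let stage $l$ be the interval
$[\rho_l,\rho_{l+1})$, of length $\lambda_l$. Define
\[
Y^l_{ij}=\frac{\lambda_l}{C-r_j}\,t_{ij}\quad\text{if }r_j\le\rho_l,
\qquad Y^l_{ij}=0\quad\text{otherwise.}
\]
Then $\sum_lY^l_{ij}=t_{ij}$. By (\ref{job}), the column sums of $Y^l$ are at most
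$\lambda_l$. Its row sums may be larger.

If row $i$ of $Y^l$ has a sum greater than $\lambda_l$, we write it as a sum of nonnegative
rows. The last of these has sum at most $\lambda_l$, and all the others have sum exactly
$\lambda_l$. We regard the new rows as copies of machine $i$. The entries of $Y^l$ sum to at
most $n\lambda_l$, so there are at most $m+n$ rows in total. We schedule them in stage $l$ by
Lemma~\ref{shop}, and then identify the copies of each machine. Doing this for all stages
gives a relaxed schedule that respects $x$ and ends by time $C$. By
Theorem~\ref{relaxed}, it suffices to prove (\ref{fit}).

Fix a machine $i$ and a stage. If row $i$ was not divided, the machine has at most one job
at every moment of the stage. If the row was divided, one copy is never idle, so the
machine has at least one job at every moment. In both cases $\tau+W_i(\tau)$ is monotone
within the stage. This continuous function increases on $[0,\rho_1]$ and equals $\tau$ on
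$[C,D]$. So it suffices to check (\ref{fit}) at the points $\tau=\rho_h$, $h=1,\dots,K$.

Put $c_l=C-\rho_l$ and $T_l=\sum_{j:\,r_j\ge\rho_l}t_{ij}$. Constraint (\ref{suffix}) says
that $T_l\le c_l$. A job released at $\rho_l<\rho_h$ has the fraction $c_h/c_l$ of each of
its parts after $\rho_h$. Therefore
\begin{align*}
W_i(\rho_h)&=T_h+\sum_{l=1}^{h-1}(T_l-T_{l+1})\frac{c_h}{c_l}\\
&=T_1\frac{c_h}{c_1}+\sum_{l=2}^{h}T_l\Bigl(\frac{c_h}{c_l}-\frac{c_h}{c_{l-1}}\Bigr).
\end{align*}
All coefficients in the last expression are nonnegative. So we obtain an upper bound by
replacing each $T_l$ with $c_l$. Writing $a_l=c_{l+1}/c_l\in(0,1)$ and using the first
expression, we get
\[
\rho_h+W_i(\rho_h)\le C+c_h\sum_{l=1}^{h-1}(1-a_l)
=C+c_1\,a_1\cdots a_{h-1}\sum_{l=1}^{h-1}(1-a_l).
\]
The $h$ nonnegative numbers $a_1,\dots,a_{h-1}$ and $\sum_{l<h}(1-a_l)$ have the sum $h-1$.
By the inequality of arithmetic and geometric means, their product is at most
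$(1-1/h)^h\le(1-1/K)^K$. This proves (\ref{fit}).\eop

\begin{cor}
Solving LP4 and applying Theorem~\ref{upper} gives a schedule with makespan less than
$(1+1/e)\,C^*$. No family of distribution programs of length $2^{o(m+n)}$ that include
{\rm(\ref{load})} guarantees a smaller constant ratio, whichever optimal distribution is
chosen and however it is scheduled.
\end{cor}
Proof. The value of LP4 is at most $C^*$, and $\gamma_K<1+1/e$. For the second statement,
take a constant $c<1+1/e$, and choose $K$ and $\varepsilon$ with $\gamma_K-\varepsilon>c$.
The instances of Theorem~\ref{lower} have $n\le m$, so part (b) applies for all sufficiently
large $m$.\eop

{\bf Example 1.} There are two machines and three jobs. Job 1 is released at time 0 and has
$p_{11}=p_{21}=2$. Jobs 2 and 3 are released at time 1 and have $p_{12}=p_{23}=1$; their other
processing times are infinite. The unique optimal solution of LP4 has $C=2$ and
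$t_{11}=t_{21}=t_{12}=t_{23}=1$. Here $K=2$, so $D=5/2$.

Cut $[0,2)$ into four slices of length $1/2$. In the relaxed schedule, job 1 has the pieces
$u_1,u_2,u_3,u_4$ on machines $1,2,1,2$, respectively. Job 2 has the pieces $v_3,v_4$ on
machine 1, and job 3 has the pieces $w_3,w_4$ on machine 2. The subscripts are the slice
numbers. Let both machines break ties in favor of job 1. Going backwards from time $5/2$,
the procedure selects the stable matchings
\[
\{v_4,u_4\},\quad\{u_3,w_3\},\quad\{v_3,w_4\},\quad\{u_1\},\quad\{u_2\},
\]
each for $1/2$ time units. Jobs 2 and 3 run only after time 1, as required. The schedule is
optimal, since in every schedule at least three units of work remain at time 1.

All release times and all $t_{ij}$ in this example are integers, but the optimal makespan is
not. On such data the forward procedure of \cite[Section 7.1]{v22} makes only steps of
integer length, so its makespan here is at least 3. Thus that procedure does not always find
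a shortest schedule respecting a given distribution, and it could not replace
Theorem~\ref{relaxed} in our proof.\eop

\section{Concluding remarks}

With release times, choosing a distribution by a short program and only then scheduling it
costs a factor of $1+1/e$ in the worst case. The natural constraints (\ref{job}) and
(\ref{suffix}) already attain this factor. Any constant improvement within the class of
distribution programs takes exponentially many constraints. These lower bounds concern
formulations and do not affect the polynomial solvability of $R|r_j;pmtn|C_{\max}$.

Three questions remain open. First, our lower bounds let $m$ grow, and we have not
determined the ratio of LP4 for each fixed $m$. Second, by Corollary~\ref{aux}, a program of
polynomial length needs $\Omega(m/\log m)$ additional variables to beat $\gamma_K$ by a
constant, for fixed $K\ge2$. The exact interval formulation uses $mnK$ of them, and the true
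number is unknown. Third, our schedules may interrupt a job part on its machine. We do not
know the best ratio when this is forbidden, as in the model of \cite{v22,lv}.

\begin{thebibliography}{99}

\bibitem{bkw} O.V. Borodin, A.V. Kostochka and D.R. Woodall. List edge and list total
colourings of multigraphs. {\em J. Combin. Theory Ser. B} 71 (1997) 184--204.

\bibitem{cvw} B. Chen, A. van Vliet and G.J. Woeginger. An optimal algorithm for preemptive
on-line scheduling. {\em Oper. Res. Lett.} 18 (1995) 127--131.

\bibitem{coflow} M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev,
F. Ozhegov and A. Shekhovtsov. Improved approximations for coflow scheduling via iterated
rounding and stable matchings. arXiv:2610.16068 (2026).

\bibitem{cs} Y. Cho and S. Sahni. Preemptive scheduling of independent jobs with release and
due times on open, flow and job shops. {\em Oper. Res.} 29 (1981) 511--522.

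\bibitem{cgmp} S.-T. Chuang, A. Goel, N. McKeown and B. Prabhakar. Matching output queueing
with a combined input/output-queued switch. {\em IEEE J. Sel. Areas Commun.} 17 (1999)
1030--1039.

\bibitem{csv} J.R. Correa, M. Skutella and J. Verschae. The power of preemption on unrelated
machines and applications to scheduling orders. {\em Math. Oper. Res.} 37 (2012) 379--398.

\bibitem{gale} D. Gale and L.S. Shapley. College admissions and the stability of marriage.
{\em Amer. Math. Monthly} 69 (1962) 9--15.

\bibitem{galvin} F. Galvin. The list chromatic index of a bipartite multigraph.
{\em J. Combin. Theory Ser. B} 63 (1995) 153--158.

\bibitem{gs} T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time.
{\em J. ACM} 23 (1976) 665--679.

\bibitem{kw} V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without
additional variables. {\em Math. Program.} 154 (2015) 407--425.

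\bibitem{ll78} E.L. Lawler and J. Labetoulle. On preemptive scheduling of unrelated parallel
processors by linear programming. {\em J. ACM} 25 (1978) 612--619.

\bibitem{lst} J.K. Lenstra, D.B. Shmoys and \'E. Tardos. Approximation algorithms for
scheduling unrelated parallel machines. {\em Math. Program.} 46 (1990) 259--271.

\bibitem{lv} J.K. Lenstra and N. Vakhania. On the complexity of scheduling unrelated parallel
machines with limited preemptions. {\em Oper. Res. Lett.} 51 (2023) 187--189.

\bibitem{potts} C.N. Potts. Analysis of a linear programming heuristic for scheduling
unrelated parallel machines. {\em Discrete Appl. Math.} 10 (1985) 155--164.

\bibitem{schrijver} A. Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem{sv} E.V. Shchepin and N. Vakhania. An optimal rounding gives a better approximation
for scheduling unrelated machines. {\em Oper. Res. Lett.} 33 (2005) 127--133.

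\bibitem{v22} N. Vakhania. On preemptive scheduling of unrelated machines using linear
programming. arXiv:2205.02351 (2022).

\end{thebibliography}

\end{document}
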